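# The Limits of Mobility in Data-Heterogeneous Hierarchical Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Moving vehicles reduce the error that heterogeneous data cause in hierarchical federated learning (HFL), and experiments suggest that the gain saturates with speed. We ask how large the gain can be when the trajectories are chosen as well as possible. For smooth, strongly convex tasks, we measure the worst-case bias, to first order in the learning rate, by the period $\tau_{\rm eff}$ of flat federated averaging with the same bias. With $M$ vehicles, $N$ edge servers and aggregation periods $\tau_l,\tau_e$, parked vehicles give $\tau_{\rm eff}=\tau_l\tau_e$. We prove that every trajectory satisfies
$$\tau_{\rm eff}\ge\tau_l\Big[1+2\Big(1-\frac1{\tau_e}\Big)\frac{N-1}{M-1}\Big],$$
and that this floor is attained when $N^2$ divides $M$. The proof rests on a trace inequality for products of orthogonal projections. Under a speed limit, we determine the optimal excess over $\tau_l$ up to absolute constants. Under a cap of $h$ handovers per cell and round, first-in-first-out handovers are optimal as $N\to\infty$. That optimum tends to $\tau_l(1+2/(eh))$ for long cloud periods and large cells.

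## I. Introduction

In HFL, edge servers frequently average the models of nearby devices, and a cloud server occasionally averages the edge models [1], [2]. When the devices are vehicles, the groups change during training. Feng et al. [3] treat this as a source of lost updates. Chen et al. [4] observe that it also mixes heterogeneous data. Their experiments show a clear gain from mobility, which stops growing beyond a moderate speed. The extended version [5] gives convergence upper bounds for Markov mobility, and [6] gives upper bounds for mobile decentralized learning.

These results leave open whether the saturation belongs to the simulated traffic or to HFL itself. Coordinated routes might do much better than random ones, for instance by making the drift of one round cancel that of another. Deciding this requires a lower bound that holds for all trajectories.

Two lines of work are closest to ours. The first studies grouping. The ratio $(N-1)/(M-1)$ appears in the upper bound of Wang et al. [7] for a single random grouping. Moshpit SGD [8] regroups workers by the rows and columns of an array, and its analysis also covers random regrouping. Neither work proves optimality among sequences of groupings. The second line computes the bias caused by a constant learning rate. Mangold et al. [9] obtain its first-order term for flat federated averaging, and Versini et al. [10] do so for a fixed symmetric gossip matrix. We adapt their expansion to changing groups and then optimize over the trajectories. Our contributions are the following.

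- We prove a floor on the bias that no trajectory can cross, and construct trajectories that attain it.
- If each vehicle must stay in a cell for $L$ rounds, we show that the smallest penalty due to the edge layer has order $\frac NM\min\{L,\tau_e\}$, uniformly in all parameters.
- Under a cap on handovers, we find the optimal penalty to within $\tau_e/(2M)$. In the large-system limit, first-in-first-out (FIFO) handovers improve on memoryless ones by a factor $e/2$, and no trajectory does better.

Section II describes the system. Section III contains the results and proofs. Section IV evaluates them for the parameters of [4], and Section V concludes.

## II. HFL Systems

There are $N\ge2$ edge servers and $M=NV$ vehicles, where $V\ge2$. Vehicle $m$ carries a fixed dataset with loss $f_m$. The datasets have equal size, so the objective is $F=\frac1M\sum_m f_m$.

### A. Mob-HierFAVG

We study the algorithm of [4] with exact gradients, as in the analysis there. In one *round*, every vehicle performs $\tau_l$ updates $\boldsymbol w_m\leftarrow\boldsymbol w_m-\eta\nabla f_m(\boldsymbol w_m)$. Each edge server then replaces the models in its cell by their average.

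A *cloud epoch* consists of $\tau_e\ge2$ rounds, the last of which ends with an average over all vehicles. Only the first $T\triangleq\tau_e-1$ edge aggregations of an epoch therefore affect the result. We write $\boldsymbol w^{[k]}$ for the cloud model at the start of epoch $k$, and $\bar{\boldsymbol w}^{[K]}$ for the average of the first $K$ cloud models.

### B. Mobility

A *trajectory* specifies the cell of every vehicle at every aggregation, with $V$ vehicles in each cell. It is chosen without knowledge of the data, and need not be Markov, stationary or periodic. A *handover* is a change of cell by one vehicle in the transition between consecutive rounds. We consider three scenarios.

1. *Free mobility.* All trajectories are allowed.
2. *Speed limit.* Any two handovers of the same vehicle are at least $L\ge1$ rounds apart. The integer $L$ plays the role of inverse speed.
3. *Handover cap.* At most $h$ vehicles leave each cell in each transition, where $h\in\{1,\dots,V-1\}$.

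Our lower bounds hold on every road map. Our constructions may send a vehicle from any cell to any other.

## III. Convergence Analysis

### A. Definitions

**Assumption 1.** Each $f_m$ is convex and $\beta$-smooth with a Lipschitz Hessian, and $F$ is $\mu$-strongly convex.

Let $\boldsymbol w^*$ minimize $F$. Put $\boldsymbol g_m=\nabla f_m(\boldsymbol w^*)$, $H_m=\nabla^2f_m(\boldsymbol w^*)$ and $H=\nabla^2F(\boldsymbol w^*)$. Heterogeneity is measured by
$$\delta^2=\frac1M\sum_m\|\boldsymbol g_m\|^2,\qquad \zeta^2=\frac1M\sum_m\|H_m-H\|^2 .$$
For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm.

**Definition 1.** The *effective period* of a trajectory is
$$\tau_{\rm eff}=1+\sup\ \limsup_{\eta\to0}\ \limsup_{K\to\infty}\frac{2\mu\,\|\bar{\boldsymbol w}^{[K]}-\boldsymbol w^*\|}{\eta\,\delta\zeta},$$
where the supremum is over tasks that satisfy Assumption 1 with $\delta\zeta>0$. Its *edge penalty* $\kappa$ is defined by
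$$\tau_{\rm eff}=\tau_l\big[1+2(1-1/\tau_e)\kappa\big].$$
We write $\kappa^*$ for the infimum of $\kappa$ over the trajectories allowed in a scenario.

Flat federated averaging with period $\tau$ has $\tau_{\rm eff}=\tau$. Thus $\kappa=0$ would mean that mobility is as good as contacting the cloud in every round.

Fix an epoch, and let $x_t(m)$ be the cell of vehicle $m$ in round $t$. Let $A_t$ be the $M\times M$ matrix that averages within the cells of round $t$. Then
$$\Pi=I-\tfrac1M\mathbf1\mathbf1^\top,\qquad P_t=A_t-\tfrac1M\mathbf1\mathbf1^\top$$
are orthogonal projections, of ranks $M-1$ and $r\triangleq N-1$. Set $q\triangleq r/(M-1)$ and
$$E_0=0,\qquad E_t=P_t(E_{t-1}+I),\qquad B=\sum_{t=1}^TE_t=\sum_{1\le s\le t\le T}P_t\cdots P_s.\tag{1}$$
We write $B_k$ for the matrix $B$ of epoch $k$, and $\bar B_K$ for its average over the first $K$ epochs.

Let $W_t(n,n')$ be the number of vehicles with $x_t(m)=n'$ and $x_{t+1}(m)=n$, divided by $V$. The matrix $W_t$ is doubly stochastic. If $U_t$ is the vehicle–cell incidence matrix, then $A_t=U_tU_t^\top/V$ and $W_t=U_{t+1}^\top U_t/V$. Hence
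$$(P_t\cdots P_s)_{mm}=\frac1V\Big[(W_{t-1}\cdots W_s)\big(x_t(m),x_s(m)\big)-\frac1N\Big].\tag{2}$$

### B. Bias of the Cloud Model

The first step follows the expansion method of [9], [10].

**Proposition 1.** Let $\bar C_K=\frac{\tau_l-1}2\Pi+\frac{\tau_l}{\tau_e}\bar B_K$. Then $\tau_{\rm eff}=1+2\limsup_K\|\bar C_K\|$. In particular,
$$\kappa\ge\limsup_{K\to\infty}\frac{\operatorname{tr}\bar B_K}{T(M-1)}.\tag{3}$$
If $\bar B_K\to c\,\Pi'$ for some $c\ge0$ and some nonzero orthogonal projection $\Pi'\preceq\Pi$, then $\kappa=c/T$.

*Proof.* Let $\tau=\tau_l\tau_e$ and let $\eta$ be small. The constants in $O(\cdot)$ depend only on the task and the periods.

Put $R_k=\|\boldsymbol w^{[k]}-\boldsymbol w^*\|$. Averaging does not increase the largest distance from a local model to $\boldsymbol w^{[k]}$. By smoothness, this distance is $O(\eta(1+R_k))$ throughout epoch $k$. Averaging also preserves the mean model, so
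$$\boldsymbol w^{[k+1]}=\boldsymbol w^{[k]}-\eta\tau\nabla F(\boldsymbol w^{[k]})+O(\eta^2(1+R_k)).$$
Thus $R_{k+1}\le(1-\eta\tau\mu)R_k+O(\eta^2(1+R_k))$. For large $k$, all local models are therefore within $O(\eta)$ of $\boldsymbol w^*$, and
$$\nabla f_m(\boldsymbol w_m)=\boldsymbol g_m+H_m(\boldsymbol w_m-\boldsymbol w^*)+O(\eta^2)=\boldsymbol g_m+O(\eta).\tag{4}$$

Since $\sum_m\boldsymbol g_m=0$, after $t$ rounds and $i$ further updates, where $0\le t\le T$ and $0\le i<\tau_l$, we have
$$\boldsymbol w_m=\boldsymbol w^{[k]}-\eta\sum_{m'}(i\Pi+\tau_lE_t)_{mm'}\boldsymbol g_{m'}+O(\eta^2).$$
Insert this into (4), average over $m$, and sum over the epoch:
$$\boldsymbol w^{[k+1]}-\boldsymbol w^{[k]}=-\eta\tau H(\boldsymbol w^{[k]}-\boldsymbol w^*)+\eta^2\tau\,\boldsymbol b\Big(\tfrac{\tau_l-1}2\Pi+\tfrac{\tau_l}{\tau_e}B_k\Big)+O(\eta^3).$$
Here $\boldsymbol b(C)=\frac1M\sum_{m,m'}C_{mm'}(H_m-H)\boldsymbol g_{m'}$. Subtracting $H$ changes nothing, because these matrices have zero column sums. When we average over $k$, the left side telescopes, giving
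$$\limsup_{K\to\infty}\big\|\bar{\boldsymbol w}^{[K]}-\boldsymbol w^*-\eta H^{-1}\boldsymbol b(\bar C_K)\big\|=O(\eta^2).\tag{5}$$

Cauchy–Schwarz gives $\|H^{-1}\boldsymbol b(C)\|\le\|C\|\delta\zeta/\mu$. For the reverse bound, take a limit point $C$ of $\bar C_K$ of largest norm. Let $u,v\perp\mathbf1$ be unit vectors with $u^\top Cv=\|C\|$. For $0<\epsilon<1$, the scalar task
$$f_m(w)=\tfrac12(1+\epsilon u_m)w^2+v_mw$$
has $\mu=H=1$ and $\boldsymbol b(C)=\|C\|\delta\zeta$. This proves the formula for $\tau_{\rm eff}$.

Inequality (3) follows from $\operatorname{tr}\bar C_K\le(M-1)\|\bar C_K\|$. In the last case of the proposition, $\|\bar C_K\|\to\frac{\tau_l-1}2+\frac{\tau_l}{\tau_e}c$. ∎

For parked vehicles, $B=\frac{T(T+1)}2P_1$. Hence $\kappa=\tau_e/2$ and $\tau_{\rm eff}=\tau_l\tau_e$.

**Remark 1.** Averaging $C=\bar C_K$ over all relabelings of the vehicles gives $\frac{\operatorname{tr}C}{M-1}\Pi$. By (5), the trace therefore determines the mean first-order bias of *every* task whose datasets are assigned to the vehicles at random. All our lower bounds are bounds on this trace, so they do not depend on specially constructed losses.

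### C. The Saturation Floor

A product of three or more projections can have negative trace, so terms in (1) can cancel. The next lemma shows that the terms with $s<t$ nevertheless have nonnegative total trace.

**Lemma 1.** Let $P_1,\dots,P_T$ be any orthogonal projections on a Euclidean space, with ranks $r_1,\dots,r_T$. Then
$$\sum_{1\le s\le t\le T}\operatorname{tr}(P_t\cdots P_s)\ \ge\ \sum_{t=1}^Tr_t.$$
Equality holds if and only if $P_{t+1}P_t=0$ for all $t<T$.

*Proof.* Define $E_t$ and $B$ by (1). Put $P_{T+1}=E_{T+1}=0$, $r_{T+1}=0$ and $Y_t=(I-P_{t+1})E_t$. Then $Y_0=0$ and $Y_T=E_T$. For $0\le t\le T$,
$$E_{t+1}=E_t-Y_t+P_{t+1}.\tag{6}$$
Taking traces and summing gives $\sum_t\operatorname{tr}Y_t=\sum_tr_t$.

Next, $E_{t+1}-P_{t+1}=P_{t+1}E_t$. Taking squared norms and using Pythagoras,
$$\|E_{t+1}\|_F^2-2\operatorname{tr}E_{t+1}+r_{t+1}=\|E_t\|_F^2-\|Y_t\|_F^2 .$$
Summing over $0\le t\le T$ yields
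$$2\operatorname{tr}B=\sum_{t=1}^Tr_t+\sum_{t=1}^T\|Y_t\|_F^2.\tag{7}$$

Since $E_t=P_tE_t$, the rank of $Y_t$ is at most $r_t$. Choose an orthogonal projection $Q_t$ of rank $r_t$ with $Q_tY_t=Y_t$. Then
$$\|Y_t-Q_t\|_F^2=\|Y_t\|_F^2-2\operatorname{tr}Y_t+r_t.$$
Combining these identities gives
$$\operatorname{tr}B=\sum_{t=1}^Tr_t+\frac12\sum_{t=1}^T\|Y_t-Q_t\|_F^2,$$
which proves the inequality.

Suppose that equality holds, and that $E_t=P_t$ for some $t<T$, as is true for $t=1$. Then $\|(I-P_{t+1})P_t\|_F^2=\|Q_t\|_F^2=\|P_t\|_F^2$. This forces $P_{t+1}P_t=0$ and $E_{t+1}=P_{t+1}$, so induction applies. Conversely, if consecutive products vanish, then $B=\sum_tP_t$. ∎

Lemma 1 is reminiscent of the lower bound on Kemeny's constant, which is attained by a directed cycle [11]. That bound uses the eigenvalues of one fixed transition matrix, whereas here the matrices change arbitrarily.

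**Theorem 1.** Every trajectory satisfies
$$\kappa\ge q=\frac{N-1}{M-1}.$$
Under free mobility:

(a) if $N$ divides $V$, a periodic trajectory attains $\kappa=q$, for every $\tau_l$ and $\tau_e$;

(b) if $V$ is even, then $\kappa^*\to q$ as $\tau_e\to\infty$, for every $N$.

*Proof.* Lemma 1 gives $\operatorname{tr}B_k\ge Tr$ in every epoch, so (3) gives the lower bound.

For the constructions, take a pattern for one epoch and run it under all $M!$ relabelings of the vehicles in cyclic order. Then $\bar B_K\to\frac{\operatorname{tr}B}{M-1}\Pi$, so (3) holds with equality. It remains to choose the pattern.

(a) Arrange the vehicles in an $N\times N$ array with $V/N$ vehicles per entry. Use rows and columns alternately as cells, as in [8]. Averaging over rows and then over columns, or in the opposite order, gives the global average. Thus $P_{t+1}P_t=0$ and $\operatorname{tr}B=Tr$.

(b) Put the cells on a ring. Half of the vehicles in each cell stay parked, and the others advance one cell per round. Then $W_t=W=(I+Z)/2$, where $Z$ is the cyclic shift. Let $j=t-s$. By (2) and $Z^{-1}W=W^\top$,
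$$\operatorname{tr}(P_t\cdots P_s)=\tfrac12\operatorname{tr}W^j+\tfrac12\operatorname{tr}(Z^{-j}W^j)-1=\sum_{z^N=1,\ z\ne1}\Big(\frac{1+z}2\Big)^j.$$
These terms are absolutely summable in $j$, and lag $j$ occurs $T-j$ times in $B$. Therefore
$$\frac{\operatorname{tr}B}{T}\to\sum_{z^N=1,\ z\neq1}\frac2{1-z}=r,$$
because the sum is real and each term has real part $1$. ∎

Saturation is thus a property of the algorithm: no speed or routing removes the bias due to the edge layer. The lower bound uses only $\operatorname{rank}P_t=N-1$, so it also holds for cells of unequal and changing sizes, provided that none is empty.

### D. Limited Speed

To account for speed, we need two more lemmas. The first bounds the combined effect of several aggregations by the sum of their squared effects. Related inequalities for general projections are studied in [12].

**Lemma 2.** Suppose that each vehicle has at most one handover in a run of consecutive transitions $t\to t+1$. For each such $t$, let $y_t=(I-A_{t+1})z_t$, where $z_t\in\mathbb R^M$ is constant on each cell of round $t$. Then
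$$\Big\|\sum_ty_t\Big\|^2\le6\sum_t\|y_t\|^2.$$

*Proof.* Let $p_t(n)$ be the fraction of newcomers in cell $n$ in round $t+1$. Put $\omega_t(m)=1$ if vehicle $m$ moves in this transition, and $\omega_t(m)=p_t(n)$ if it stays in cell $n$.

Newcomers remain until the end of the run, so $\sum_tp_t(n)\le1$. Each vehicle occupies at most two cells, so $\sum_t\omega_t(m)\le3$.

Fix $t$ and $n$, and write $p=p_t(n)$. The entries of $y_t$ sum to zero over the cell, and the staying vehicles share one value $y$. If $p=0$, then $y=0$. Otherwise, Cauchy–Schwarz gives $((1-p)Vy)^2\le pV\sum_{\rm new}y_t(m)^2$, and hence
$$\sum_{\rm stay}\frac{y_t(m)^2}{\omega_t(m)}=(1-p)Vy^2+\frac{(1-p)^2Vy^2}p\le\sum_{\rm cell}y_t(m)^2.$$
Adding the newcomers gives $\sum_my_t(m)^2/\omega_t(m)\le2\|y_t\|^2$, with the convention $0/0=0$. Finally, sum the inequality $\big(\sum_ty_t(m)\big)^2\le3\sum_ty_t(m)^2/\omega_t(m)$ over $m$. ∎

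The second lemma supplies the constructions. Divide the vehicles into $V$ *teams* of size $N$. To *shuffle* a team is to place its members in the $N$ cells by a fresh, uniformly random bijection. All teams are shuffled initially. In transition $t\to t+1$, the teams in a prescribed set $S_t$ are shuffled and the others stay. Let $\Pi_i$ be the orthogonal projection onto the zero-sum vectors supported on team $i$.

**Lemma 3.** Put $\phi_t(i)=1/V$ if $i\in S_t$, and $\phi_t(i)=1-|S_t|/V$ otherwise. Then
$$\mathbb E[P_t\cdots P_s]=\frac1V\sum_{i=1}^V\phi_s(i)\cdots\phi_{t-1}(i)\,\Pi_i.\tag{8}$$
Suppose further that the schedule repeats after a whole number of epochs, during which every team is shuffled. Then $\bar B_K$ converges almost surely to the average of $\mathbb EB_k$ over one period.

*Proof.* The law of the trajectory is invariant under permutations within each team, and every $P_t$ annihilates the indicator vector of each team. So the blocks of the expectation between different teams are constant with zero row sums, and therefore vanish. Likewise, diagonal block $i$ is a multiple of $\Pi_i$. It suffices to compute one diagonal entry.

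Fix $m$ in team $i$, and let $\pi_t$ be column $x_s(m)$ of $W_{t-1}\cdots W_s$. Its entries sum to one. The number $\pi_{t+1}(x_{t+1}(m))$ is the average of $\pi_t(x_t(m'))$ over the $V$ vehicles $m'$ in the new cell of $m$, one from each team.

If $m'=m$, or if neither vehicle's team is shuffled, then $x_t(m')=x_t(m)$. This accounts for $V\phi_t(i)$ teams. For each remaining team, $x_t(m')$ is uniform given the past. Hence
$$\mathbb E\big[\pi_{t+1}(x_{t+1}(m))-\tfrac1N\big]=\phi_t(i)\,\mathbb E\big[\pi_t(x_t(m))-\tfrac1N\big].$$
Together with $\pi_s(x_s(m))=1$ and (2), this proves (8).

The sums of $B_k$ over successive periods are bounded and identically distributed. Each depends only on the shuffles of its own and the preceding period. The strong law of large numbers therefore applies to the odd and even periods separately. ∎

**Theorem 2.** Under the speed limit $L$, let $\lambda=\min\{L,\tau_e-1\}$. Then
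$$q\max\Big\{1,\frac{\lambda}{1400}\Big\}\le\kappa^*\le4q\lambda .$$

*Proof.* For the upper bound, shuffle all teams in every $L$-th transition and none otherwise. Any $j$ consecutive transitions contain at least $\lfloor j/L\rfloor$ shuffles. By Lemma 3, $\bar B_K$ converges almost surely to a multiple of $\sum_i\Pi_i$. Proposition 1 then gives
$$\kappa\le\frac1V\sum_{j=0}^{T-1}V^{-\lfloor j/L\rfloor}\le\frac{2\lambda}V\le4q\lambda .$$

For the lower bound, fix an epoch and put $\ell=\lceil\lambda/24\rceil\le L$. Divide $\{1,\dots,T\}$ into $\nu=\lceil T/\ell\rceil\le25T/\lambda$ consecutive windows of length at most $\ell$. For a window $(s,s']$, equation (6) gives
$$E_{s'}-E_s=\sum_{s<t\le s'}P_t-\sum_{s\le t<s'}Y_t .$$
Let $Q$ project orthogonally onto the sum of the ranges of $E_s$ and $P_{s'}$. Then $Q$ has rank at most $2r$, satisfies $Q\succeq P_{s'}$, and fixes the left side. Multiply by $Q$ and take traces. For $t<T$ we have $Y_t=(I-A_{t+1})E_t$, so Lemma 2 applies to each column. Therefore
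$$\operatorname{tr}(E_{s'}-E_s)\ge\sum_{s<t\le s'}\operatorname{tr}(P_{s'}P_t)-\Big(12r\sum_{s\le t<s'}\|Y_t\|_F^2\Big)^{1/2}.\tag{9}$$

Suppose that $d$ handovers occur between rounds $t$ and $s'$. Let $p_n$ be the fraction of the vehicles in cell $n$ at round $t$ that are elsewhere at round $s'$. Then $\sum_np_n\le d/V$, and
$$\operatorname{tr}(P_{s'}P_t)=\|U_{s'}^\top U_t/V\|_F^2-1\ge\sum_n(1-p_n)^2-1\ge r-\frac{2d}V.$$
Rounds $1,\dots,T$ contain at most $M\lceil T/L\rceil\le2MT/\lambda$ handovers. Each is counted for at most $\ell-1\le\lambda/24$ values of $t$. Over all windows, the first sum in (9) thus totals at least $rT-NT/6\ge2rT/3$.

The left sides of (9) add up to $\operatorname{tr}E_T\le\sqrt r\,\|Y_T\|_F$. By Cauchy–Schwarz,
$$\Big(\frac{2rT}3\Big)^2\le r(12\nu+1)\sum_{t=1}^T\|Y_t\|_F^2\le\frac{301\,rT}{\lambda}\sum_{t=1}^T\|Y_t\|_F^2 .$$
Now (7) gives $\operatorname{tr}B\ge rT\lambda/1400$. Inequality (3) and Theorem 1 complete the proof. ∎

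Up to constants, which we have not optimized, the best penalty is inversely proportional to speed between $L=\tau_e$ and $L=1$.

### E. Limited Handovers

Under the handover cap, the leading constant can be found exactly. Let $p=h/V$, and let $\psi$ be the piecewise linear function with $\psi(d)=(V-h)^{-d}$ at the integers $d\ge0$. It is convex and nonincreasing. Define
$$\Lambda=\sum_{j=0}^{T-1}\Big(1-\frac jT\Big)(1-p)^j\,\psi(pj).$$

**Theorem 3.** Under the handover cap $h$,
$$\frac\Lambda V-\frac{\tau_e}{2M}\le\kappa^*\le\frac\Lambda V,$$
and a FIFO trajectory has $\kappa=\Lambda/V$. For fixed $h$,
$$\lim_{V\to\infty}\ \lim_{\tau_e\to\infty}\ \lim_{N\to\infty}\kappa^*=\frac1{eh}.$$

*Proof.* Fix rounds $s\le t$ and put $j=t-s$. Let vehicle $m$ have $d_m$ handovers between them. The cap implies that the mean of $d_m$ is at most $pj$.

Expand the matrix product in (2) as a sum over paths of cells, and keep only the path that $m$ itself follows. Each stay contributes a factor of at least $1-p$. Each handover contributes at least $1/V$, since $m$ makes that move. The path has weight at least
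$$(1-p)^{j-d_m}V^{-d_m}=(1-p)^j\psi(d_m).$$
Jensen's inequality gives
$$\operatorname{tr}(P_t\cdots P_s)\ge N(1-p)^j\psi(pj)-1.\tag{10}$$
Summing yields $\operatorname{tr}B\ge T(N\Lambda-\tau_e/2)$. Since $\operatorname{tr}B>0$, we may replace $M-1$ by $M$ in (3). This proves the lower bound.

For the upper bound, order the teams cyclically and shuffle the next $h$ teams in each transition. Each cell then acts as a FIFO queue, where a vehicle shuffled into its own cell rejoins at the back. Once every $V$ epochs, shuffle only the next $h-1$ teams in the transition into the cloud round. This transition does not enter $B$, and it shifts the position in the cyclic order by one. The schedule repeats after $V^2$ epochs, in which every position starts an epoch equally often.

In $j$ consecutive transitions within rounds $1,\dots,T$, a given team is shuffled $\lfloor pj\rfloor$ or $\lceil pj\rceil$ times. The mean over starting positions is $pj$. Since $\psi$ is linear between consecutive integers, the product in (8) averages to $(1-p)^j\psi(pj)$. Hence $\bar B_K\to\frac{T\Lambda}V\sum_i\Pi_i$ almost surely, and $\kappa=\Lambda/V$.

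After the limits in $N$ and $\tau_e$, the value of $h\kappa^*$ is $p\sum_{j\ge0}(1-p)^j\psi(pj)$. We have
$$0\le\psi(x)-\max\{1-x,0\}\le\frac1{V-h}.$$
As $V\to\infty$, the value therefore tends to $\int_0^1e^{-x}(1-x)\,dx=1/e$. ∎

The integral has a simple meaning. After $x$ turnovers of a cell, a fraction $e^{-x}$ of a vehicle's earlier update remains in the edge model. That update causes bias when the same vehicle computes a gradient there again. Under FIFO, the vehicle is still present with probability $\max\{1-x,0\}$, the least that the cap allows.

For comparison, suppose that the $h$ shuffled teams are drawn afresh in each transition, which makes departures memoryless. The factors in (8) are then independent with mean $(1-p)^2+p/V$. By the ergodic theorem and Proposition 1, $\kappa\to1/(h(2-p-1/V))$ as $\tau_e\to\infty$. This tends to $1/(2h)$ as $V\to\infty$, which is $e/2$ times the optimum.

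**Remark 2.** The optimal bias is not monotone in the cloud period. Take free mobility, $V=2$ and $N\ge8$. Every factor along a vehicle's own path is at least $1/2$, so the argument for (10) gives $\operatorname{tr}(P_t\cdots P_s)\ge N2^{-j}-1$ without any cap. For $\tau_e=10$, every trajectory therefore has $\kappa\ge\frac89-\frac5{16}$, and hence $\tau_{\rm eff}>2\tau_l$. By Theorem 1(b), the optimum tends to $(1+2q)\tau_l<2\tau_l$ as $\tau_e\to\infty$. Cloud aggregation can thus interrupt cancellations that would otherwise lower the first-order bias.

## IV. Numerical Results

### A. Settings

We use the system size and periods of [4]: $N=4$, $M=32$, $\tau_l=6$ and $\tau_e=10$. Here $q=3/31$ and $N$ divides $V=8$, so Theorem 1(a) gives the exact optimum. The values below are evaluations of our formulas, not training experiments.

A uniformly random grouping has $\mathbb EP_t=q\Pi$. Regrouping independently once per epoch therefore gives $\kappa=q\tau_e/2$. Regrouping in every round gives $\kappa=\sum_{j<T}(1-j/T)q^{j+1}$.

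### B. Performance

| Mobility | $\kappa$ | $\tau_{\rm eff}$ |
|---|---|---|
| Parked vehicles | 5 | 60 |
| Random regrouping once per epoch | 0.484 | 11.23 |
| FIFO, $h=1$ | 0.355 | 9.83 |
| FIFO, $h=2$ | 0.242 | 8.62 |
| Random regrouping in every round | 0.106 | 7.14 |
| Optimum over all trajectories | 0.097 | 7.05 |

In this system, the best trajectory divides the worst-case first-order bias by about $9.76$. One FIFO handover per cell and round already gives about 95% of the possible reduction. Random regrouping in every round is close to optimal, but does not attain the floor. These values agree qualitatively with the early saturation reported in [4], although its neural network does not satisfy Assumption 1.

## V. Conclusion

We have optimized the first-order bias of HFL over all vehicle trajectories. The edge penalty has the sharp floor $(N-1)/(M-1)$, and its optimal value under a speed limit has order $\frac NM\min\{L,\tau_e\}$. Under a handover cap, FIFO is optimal as the number of cells grows, with limiting penalty $1/(eh)$. The results concern strongly convex tasks, exact gradients and the leading term in the learning rate. The exact optimum under a cap for a fixed number of cells, or on a prescribed road map, remains open.

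## References

[1] L. Liu, J. Zhang, S. H. Song, and K. B. Letaief, "Client-edge-cloud hierarchical federated learning," *IEEE ICC*, 2020.

[2] M. S. H. Abad, E. Ozfatura, D. Gündüz, and O. Ercetin, "Hierarchical federated learning across heterogeneous cellular networks," *IEEE ICASSP*, 2020.

[3] C. Feng et al., "Mobility-aware cluster federated learning in hierarchical wireless networks," *IEEE Trans. Wireless Commun.*, 2022.

[4] T. Chen, J. Yan, Y. Sun, S. Zhou, D. Gündüz, and Z. Niu, "Data-heterogeneous hierarchical federated learning with mobility," arXiv:2306.10692, 2023.

[5] T. Chen, J. Yan, Y. Sun, S. Zhou, D. Gündüz, and Z. Niu, "Mobility accelerates learning: Convergence analysis on hierarchical federated learning in vehicular networks," arXiv:2401.09656, 2024.

[6] "Mobility-assisted decentralized federated learning: Convergence analysis and a data-driven approach," arXiv:2512.24694.

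[7] J. Wang, S. Wang, R.-R. Chen, and M. Ji, "Demystifying why local aggregation helps: Convergence analysis of hierarchical SGD," *AAAI*, 2022.

[8] M. Ryabinin, E. Gorbunov, V. Plokhotnyuk, and G. Pekhimenko, "Moshpit SGD: Communication-efficient decentralized training on heterogeneous unreliable devices," *NeurIPS*, 2021.

[9] P. Mangold, A. Durmus, A. Dieuleveut, S. Samsonov, and E. Moulines, "Refined analysis of constant step size federated averaging and federated Richardson-Romberg extrapolation," *AISTATS*, 2025.

[10] L. Versini, P. Mangold, and A. Dieuleveut, "Tight analysis of decentralized SGD: A Markov chain perspective," arXiv:2601.07021, 2026.

[11] J. J. Hunter, "Mixing times with applications to perturbed Markov chains," *Linear Algebra Appl.*, vol. 417, 2006.

[12] B. Kirchheim, E. Kopecká, and S. Müller, "Do projections stay close together?" *J. Math. Anal. Appl.*, vol. 350, pp. 859–871, 2009.
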